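# Gaussian Regression with Convex Constraints: The Sharp Price of Correlated Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares over a closed convex set $K$ when the design is Gaussian with covariance $\Sigma$. The usual analysis multiplies a squared Gaussian width by the condition number $\kappa$ of $\Sigma$. We determine, up to absolute constants, how far this can be improved for each $K$ and each signal. Over all $\Sigma$ with spectrum in $[1/\kappa,1]$, the largest local width at radius $r$ is equivalent to the largest isotropic local width at a point of $K$ within distance $\sqrt\kappa\,r$ of the signal. A rank-one perturbation of the identity attains this order. In particular, the order of the worst local width over all signals does not depend on $\kappa$. We evaluate the worst case, logarithms included, for the tangent cones at zigzag Lipschitz, piecewise constant monotone and piecewise affine convex signals, for every $\kappa$ and also for every prescribed spectrum. Until saturation, and up to a change inside the logarithm, the factor $\kappa$ becomes $\kappa^{1/2}$, $\kappa^{1/2}$ and $\kappa^{1/4}$ respectively. For least squares in these examples we prove matching lower bounds on the number of noiseless measurements and on the error under small Gaussian noise.

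## 1 INTRODUCTION

Consider the linear model

$$Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad X_i\sim\mathcal N(0,\Sigma),\qquad i\in[n],$$

in which $\beta^*$ lies in a known closed convex set $K\subset\mathbb R^p$, together with the estimate

$$\widehat\beta\in\operatorname*{argmin}_{\beta\in K}\sum_{i\in[n]}(Y_i-X_i^\top\beta)^2. \tag{1.1}$$

Neykov [2019] bounds the error of (1.1) through local Gaussian mean widths $w_r$, and works out Lipschitz, monotone and convex constraints when $\Sigma=I$. For other covariances, Section 2.1 of that paper relies on the inequality

$$w_1^2(\Sigma^{1/2}\mathcal T)\le\kappa\,w_1^2(\mathcal T), \tag{1.2}$$

where $\mathcal T$ is a tangent cone and $\kappa$ is the condition number of $\Sigma$. It also remarks that some ill-conditioned matrices may do much less harm than (1.2) suggests.

We find out how much harm the worst matrix does, for every constraint and every signal. The answer is that ill-conditioning moves the point at which the width is computed. At accuracy $r$, the least favorable covariance makes $\beta^*$ look like the least favorable point of $K$ within distance $\sqrt\kappa\,r$ of it. As $\kappa$ grows, this interpolates between the adaptive and non-adaptive regimes of Neykov [2019].

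### 1.1 Convex Sets of Interest

Our examples are the three sets studied in that paper:

$$\begin{aligned}
K_{\rm Lip}&=\{\beta:|\beta_{i+1}-\beta_i|\le L/p,\ 1\le i<p\},\\
K_{\rm mon}&=\{\beta:\beta_1\le\dots\le\beta_p\},\\
K_{\rm cvx}&=\{\beta:\beta_{i-1}-2\beta_i+\beta_{i+1}\ge0,\ 1<i<p\}.
\end{aligned}$$

Adaptation occurs at zigzags (all increments equal to $\pm L/p$), at piecewise constant vectors and at piecewise affine vectors, respectively. The table gives the largest value of $w_1^2(\Sigma^{1/2}\mathcal T)$, up to absolute constants, when $\beta^*$ has $\ell$ pieces of equal length.

| Constraint | Bound from (1.2) | True worst case | Range |
|---|---|---|---|
| Lipschitz, monotone | $\kappa\,\ell\log\frac{ep}{\ell}$ | $\kappa^{1/2}\ell\log\frac{ep}{\kappa^{1/2}\ell}$ | $\kappa^{1/2}\le p/\ell$ |
| Convex | $\kappa\,\ell\log\frac{ep}{\ell}$ | $\kappa^{1/4}\ell\log\frac{ep}{\kappa^{1/4}\ell}$ | $\kappa^{1/4}\le p/\ell$ |

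Beyond these ranges the worst case is of order $p$. We also show that the leading terms of the non-adaptive bounds hold in prediction error with no factor of $\kappa$, once $\Sigma$ is scaled so that $\Sigma\preceq I$.

### 1.2 Innovation and Related Work

Inequality (1.2) appears in Plan and Vershynin [2016]. Amelunxen et al. [2020] refine it using Renegar's condition number and random projections. These upper bounds are expressed through the statistical dimension of the original cone, and they do not identify the worst case for a given cone.

For the LASSO, Kelner et al. [2023] discuss how one small eigenvalue can be harmful, and show that a few large ones are not. Our extremal designs and our treatment of large eigenvalues follow the same pattern. Bellec [2019] bounds local widths of convex hulls of finitely many points without eigenvalue assumptions. Mourtada [2025] shows that the Wills functional, a global measure of size, does not increase under contractions.

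The link between widths and least squares is well established [Amelunxen et al., 2014, Chatterjee, 2014, Plan and Vershynin, 2016, Mendelson, 2017], and Han [2023] gives exact asymptotics for isotropic designs. For the shape constrained rates in the sequence model, see Chatterjee [2014], Chatterjee [2016] and Bellec [2018]. Our Lemma B.1 uses the level-dependent thresholding of Donoho and Johnstone [1998].

Our contribution has two parts. The first is a two-sided characterization valid for all closed convex sets (Theorem 2.2). Its upper bound compares widths localized before and after a linear map, with no logarithmic loss and no symmetry assumption. The second is the sharp evaluation of the three examples (Theorem 3.1), with matching lower bounds for the estimate itself. To our knowledge both are new.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(v,r)$ for its closed balls, and $\|x\|_\Sigma=\|\Sigma^{1/2}x\|$. The restriction of $x$ to an index set $I$ is $x_I$, and $\Delta x(i)=x_{i+1}-x_i$. The vector $g$ is standard Gaussian. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

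### 1.4 Organization

Section 2 contains the general results, Section 3 the examples, and Section 4 a discussion. The main proofs are in Appendices A and B.

## 2 MODEL BACKGROUND AND GENERAL RESULTS

The errors are i.i.d. and independent of the design, with mean zero and variance $\sigma^2\ge0$. The matrix $\Sigma$ is positive definite. After rescaling, we may work with

$$\mathcal S_\kappa=\{\Sigma\succ0:\ \kappa^{-1}I\preceq\Sigma\preceq I\},\qquad 1\le\kappa\le\infty.$$

A *rank-one design* is a member of $\mathcal S_\kappa$ of the form $I-\theta uu^\top$, with $\|u\|=1$ and $\theta\ge0$. We let $\mathcal T=\operatorname{cl}\{t(\beta-\beta^*):t\ge0,\ \beta\in K\}$ be the tangent cone at $\beta^*$.

**Definition 2.1** (Local and Neighborhood Widths)**.** Put $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$ and $w_r(S)=w(S\cap B(0,r))$. The neighborhood width of $K$ at $\beta^*$ is

$$W(r,R)=\sup\{w_r(K-v):\ v\in K,\ \|v-\beta^*\|\le R\}.$$

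No covariance enters this definition. Our main result is the following.

**Theorem 2.2** (Worst Case Width)**.** For every closed convex $K$, every $\beta^*\in K$, $r>0$ and $\kappa\in[1,\infty]$,

$$\tfrac14W(r,\sqrt\kappa\,r)\le\sup_{\Sigma\in\mathcal S_\kappa}w_r\big(\Sigma^{1/2}(K-\beta^*)\big)\le C\,W(r,\sqrt\kappa\,r).$$

The lower bound holds even if the supremum is restricted to rank-one designs.

Two special cases are worth recording. For the first, apply the theorem to $\mathcal T$ at its apex. For the second, take $\kappa=\infty$.

**Corollary 2.3** (Tangent Cones)**.** We have

$$\sup_{\Sigma\in\mathcal S_\kappa}w_1(\Sigma^{1/2}\mathcal T)\asymp\sup_{v\in\mathcal T,\ \|v\|\le\sqrt\kappa}w_1(\mathcal T-v),$$

and a rank-one design attains this order.

**Corollary 2.4** (No Condition Number in the Worst Case)**.** If $0\prec\Sigma\preceq I$, then

$$\sup_{v\in K}w_r\big(\Sigma^{1/2}(K-v)\big)\lesssim\sup_{v\in K}w_r(K-v).$$

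The upper bound in Theorem 2.2 comes from a comparison inequality.

**Lemma 2.5** (Localized Contraction)**.** Let $S$ be nonempty, compact and convex. Let $A$ be a matrix of operator norm at most one with $AS\subset B(0,r)$. Then

$$w(AS)\lesssim\sup_{v\in S}w_r(S-v).$$

The set $S$ may be far larger than a ball of radius $r$. A union bound over such balls would lose a logarithm of the ratio of radii. Convexity lets us avoid this, because for every $x\in S$ the set $(x+S)/2$ comes near a sizable fraction of the points of a fixed net.

### 2.1 What Does the Width Say about Least Squares?

The next proposition translates widths into statements about (1.1). It follows from standard arguments, which we include for completeness.

**Proposition 2.6** (Widths and Least Squares)**.** Let $d=w_r^2(\Sigma^{1/2}(K-\beta^*))/r^2$ and $d_{\mathcal T}=w_1^2(\Sigma^{1/2}\mathcal T)$. Each conclusion below holds with probability at least $.9$.

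(a) If $n\ge C(1+d)$, every solution of (1.1) satisfies $\|\widehat\beta-\beta^*\|_\Sigma\le\max\{r,C\sigma\sqrt{d/n}\}$.

(b) Suppose that $\sigma=0$, $n\le cd$, and $\|\beta-\beta^*\|_\Sigma\ge r$ for some $\beta\in K$. Then some solution satisfies $\|\widehat\beta-\beta^*\|_\Sigma\ge r/3$.

(c) Suppose that $K$ is a polyhedron, the noise is Gaussian, $d_{\mathcal T}\ge C$ and $n\ge Cd_{\mathcal T}$. If $\sigma>0$ is small enough, depending on $K,\beta^*,\Sigma$, every solution satisfies $\|\widehat\beta-\beta^*\|_\Sigma\asymp\sigma\sqrt{d_{\mathcal T}/n}$.

Together with Theorem 2.2, this determines the noiseless sample complexity of least squares under the worst covariance.

**Corollary 2.7** (Sample Complexity)**.** Let $\sigma=0$ and $K\not\subset B(\beta^*,r)$, and put $n^*=W^2(r,\sqrt\kappa\,r)/r^2$.

(a) If $n\ge Cn^*$, then for each $\Sigma\in\mathcal S_\kappa$, with probability at least $.9$ all solutions have $\|\widehat\beta-\beta^*\|_\Sigma\le r$.

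(b) If $n\le cn^*$, there is a rank-one design under which, with probability at least $.9$, some solution has $\|\widehat\beta-\beta^*\|_\Sigma\ge r/3$.

## 3 EXAMPLES

In this section $\kappa<\infty$. The signal $\beta^*$ is a zigzag in $K_{\rm Lip}$, or any element of $K_{\rm mon}$ or $K_{\rm cvx}$. Put $k=1$ in the first two cases and $k=2$ in the third.

Let $a_2<\dots<a_\ell$ be the break points of $\beta^*$, specified below. Set $a_1=1$ and $a_{\ell+1}=p+1$. The pieces are the integer intervals $I_j=[a_j,a_{j+1})$, of lengths $p_j$. For $m,N\ge1$ define

$$\varphi(m,N)=(m\wedge N)\log\frac{eN}{m\wedge N},\qquad\Phi(m)=\sum_{j=1}^\ell\varphi(m,p_j).$$

The function $\Phi$ is continuous and nondecreasing, with values in $[1,p]$.

**Theorem 3.1** (Sharp Widths of the Tangent Cones)**.** In each of the three examples the following hold.

(a) $\sup_{\Sigma\in\mathcal S_\kappa}w_1^2(\Sigma^{1/2}\mathcal T)\asymp\Phi(\kappa^{1/(2k)})$, and a rank-one design attains this order.

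(b) Given $\lambda_1\ge\dots\ge\lambda_p>0$, the supremum of $w_1^2(\Sigma^{1/2}\mathcal T)$ over all $\Sigma$ with these eigenvalues is of order

$$d^*=\max\Big\{d\in[p]:\ d\le\Phi\big((\lambda_d/\lambda_p)^{1/(2k)}\big)\Big\}.$$

For instance, if $\ell=1$ and $\lambda_i=i^{-\alpha}$ with $\alpha>0$, then $d^*$ equals $p^{\alpha/(\alpha+2k)}$ up to a logarithmic factor.

**Corollary 3.2** (Adaptive Rates and Their Sharpness)**.** Write $\Phi_\kappa=\Phi(\kappa^{1/(2k)})$. For every $\Sigma\in\mathcal S_\kappa$ and $n\ge C\Phi_\kappa$, with probability at least $.9$ every solution of (1.1) satisfies

$$\|\widehat\beta-\beta^*\|_\Sigma^2\lesssim\frac{\sigma^2\Phi_\kappa}{n},\qquad\|\widehat\beta-\beta^*\|^2\lesssim\frac{\kappa\sigma^2\Phi_\kappa}{n}. \tag{3.1}$$

Conversely, there is a rank-one design under which each of the following holds with probability at least $.9$.

(a) If $\sigma=0$ and $n\le c\Phi_\kappa$, then $\beta^*$ is not the only solution.

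(b) If $\Phi_\kappa\ge C$, $n\ge C\Phi_\kappa$ and the noise is Gaussian with $\sigma>0$ small enough, the first bound in (3.1) is attained up to a constant. If moreover $\min_jp_j\ge\kappa^{1/(2k)}$, so is the second.

In the range of the table, the squared Euclidean error therefore carries a factor $\kappa^{3/2}$ or $\kappa^{5/4}$, where (1.2) gives $\kappa^2$.

The proofs use only two properties of $\mathcal T$. Let $E_k(N)$ be the cone of all $x\in\mathbb R^N$ whose extension by zeros to the right satisfies $(-\Delta)^kx(i)\ge0$ for every $i\ge1$. Such vectors are nonnegative and nonincreasing. The properties are:

* **(T1)** For every $u\in\mathcal T$ and every $j$, the entries of $\Delta^k(u_{I_j})$ are all nonnegative or all nonpositive.
* **(T2)** For every $j$, $\mathcal T$ contains one of the cones $\pm E_k(p_j)$, placed on $I_j$ and padded with zeros.

We verify them below. We also give non-adaptive bounds, each of which holds for every solution of (1.1) with probability at least $.9$.

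### 3.1 Lipschitz Regression

Let $\Delta\beta^*(i)=s_iL/p$ with $s_i=\pm1$ and $L>0$. The break points are the indices with $s_i\ne s_{i-1}$, and

$$\mathcal T=\{u:s_i\Delta u(i)\le0\text{ for all }i\}.$$

This gives (T1). For (T2), place $s_{a_j}x$ on $I_j$, with $x\in E_1(p_j)$. The constraints with $i\ge a_j$ hold because $x$ decreases to zero. The constraint at $a_j-1$ has the opposite sign and reads $x_1\ge0$.

**Corollary 3.3** (Lipschitz Non-Adaptive Rate)**.** For every $\beta^*\in K_{\rm Lip}$, $0\prec\Sigma\preceq I$ and $n\ge C$,

$$\|\widehat\beta-\beta^*\|_\Sigma\lesssim\Big(\frac{\sigma^2L\sqrt p}{n}\Big)^{1/3}+\frac{L\sqrt p}{n}+\frac{\sigma}{\sqrt n}.$$

Neither the condition number nor the logarithm in display (3.2) of Neykov [2019] appears here.

### 3.2 Monotone Regression

The break points are the indices with $\beta_i^*>\beta_{i-1}^*$. The cone $\mathcal T$ consists of the vectors that are nondecreasing on each piece. Hence (T1) holds, and (T2) holds with $-E_1(p_j)$. Write $V=\max_i\beta_i^*-\min_i\beta_i^*$.

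**Corollary 3.4** (Monotone Non-Adaptive Rate)**.** For $\beta^*\in K_{\rm mon}$, $\Sigma\in\mathcal S_\kappa$ and $n\ge C\varphi(\kappa^{1/2},p)$,

$$\|\widehat\beta-\beta^*\|_\Sigma\lesssim\Big(\frac{\sigma^2V\sqrt p}{n}\Big)^{1/3}+\frac{V\sqrt p}{n}+\sigma\sqrt{\frac{\varphi(\kappa^{1/2},p)}{n}}.$$

One might hope to remove the factor $\kappa^{1/2}$ by using another convex program. This is impossible if the penalty is chosen without knowledge of $\Sigma$. Let $\mathbf X$ denote the design matrix.

**Corollary 3.5** (Arbitrary Convex Penalties)**.** Let $\ell\in[p]$, and let $\mathcal R:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be convex and finite at all nondecreasing vectors with at most $\ell$ jumps. There are such a vector $\beta^*$ and a rank-one design in $\mathcal S_\kappa$ with the following property. If $n\le c\,\ell\,\varphi(\kappa^{1/2},p/\ell)$, then with probability at least $.9$, $\beta^*$ is not the unique minimizer of $\mathcal R(\beta)$ subject to $\mathbf X\beta=\mathbf X\beta^*$.

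### 3.3 Convex Regression

The break points are the indices with $\beta^*_{i-1}-2\beta^*_i+\beta^*_{i+1}>0$. The cone $\mathcal T$ requires $u_{i-1}-2u_i+u_{i+1}\ge0$ at all other interior indices, which gives (T1).

For (T2), place $x\in E_2(p_j)$ on $I_j$. The second differences centered to the right of $a_j$ are nonnegative by definition. There is no constraint at $a_j$. The second difference centered at $a_j-1$ equals $x_1\ge0$, and the earlier ones vanish.

**Corollary 3.6** (Convex Non-Adaptive Rate)**.** For $\beta^*\in K_{\rm cvx}$, $\Sigma\in\mathcal S_\kappa$ and $n\ge C\varphi(\kappa^{1/4},p)$, with $V$ as above,

$$\|\widehat\beta-\beta^*\|_\Sigma\lesssim\Big(\frac{\sigma^4V\sqrt p}{n^2}\Big)^{1/5}+\frac{V\sqrt p}{n^2}+\sigma\sqrt{\frac{\varphi(\kappa^{1/4},p)}{n}}.$$

## 4 DISCUSSION

We have reduced the worst effect of correlation on local widths to a computation with no covariance in it. The resulting power of $\kappa$ is a property of the constraint, and it can equal one.

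For example, take the $\ell_1$ ball and a vector $\beta^*$ on its boundary with $s\le p/2$ nonzero entries. Tangent vectors satisfy $\|u\|_1\le2\sqrt s\|u\|$. At $v=-\sqrt{\kappa/s}\,\operatorname{sign}(\beta^*)$, the set $\mathcal T-v$ contains the $\ell_1$ ball of radius $\sqrt{\kappa s}$ on the remaining coordinates. Gordon et al. [2007] show that $w_1^2(\sqrt t\,B_1^p)\asymp\varphi(t,p)$ for $t\ge1$, where $B_1^p$ is the unit $\ell_1$ ball. So Corollary 2.3 gives the worst case $\varphi(\kappa s,p)$.

Our lower bounds concern least squares and convex penalties. They are not minimax bounds over all estimators, and the unfavorable covariance depends on the signal. In the presence of noise we prove sharpness only for polyhedra and small $\sigma$. We leave open the analogue of Theorem 3.1(b) for general cones.

## A PROOFS FOR SECTION 2

Let $G$ be an $n\times p$ standard Gaussian matrix. We use five classical facts [Gordon, 1988, Boucheron et al., 2013, Vershynin, 2018].

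* **(F1)** Sudakov–Fernique: $w(AS)\le w(S)$ if $A$ has operator norm at most one.
* **(F2)** Sudakov minoration: $r\sqrt{\log M}\lesssim w(S)$ if $S$ contains $M$ points at pairwise distances greater than $r$.
* **(F3)** Concentration: $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2r^2/2}$ if $Z$ is an $r$-Lipschitz function of $g$.
* **(F4)** Gordon: let $\Omega$ be a subset of the unit sphere. With probability at least $1-2e^{-t^2/2}$, all $h\in\Omega$ satisfy $\sqrt{n-1}-w(\Omega)-t\le\|Gh\|\le\sqrt n+w(\Omega)+t$.
* **(F5)** Dvoretzky–Milman: if $U\subset B(0,r)$ is compact and convex, $0\in U$ and $n\le cw^2(U)/r^2$, then $GU\supset B(0,w(U)/2)$ with probability at least $.99$.

**Proof of Lemma 2.5.** Put $\omega=\sup_{v\in S}w_r(S-v)$. Let $Q\subset S$ be a maximal set with pairwise distances greater than $r$, and let $M=\max_{q\in Q}|Q\cap B(q,4r)|$. Convexity gives $w_{4r}(S-q)\le4w_r(S-q)$, so (F2) yields

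$$r\sqrt{\log M}\lesssim\omega. \tag{A.1}$$

Let $P\subset Q$ be a maximal subset with pairwise distances greater than $4r$. The balls of radius $4r$ around its points cover $Q$, so $|Q|\le M|P|$.

For $x\in S$ and $y\in P$, choose $q(x,y)\in Q$ within distance $r$ of $(x+y)/2\in S$. For fixed $x$ these midpoints are more than $2r$ apart. Hence $y\mapsto q(x,y)$ is injective.

Define $Z_q=\max\{\langle g,Az\rangle:z\in S\cap B(q,r)\}$. By translation invariance of the width and (F1), $\mathbb EZ_q\le w_r(S-q)\le\omega$. Since $AS\subset B(0,r)$, the variable $Z_q$ is $r$-Lipschitz in $g$.

Let $\bar y$ be the average of the points of $P$. For every $x\in S$ and $t>0$, Jensen's inequality and injectivity give

$$\frac{\langle g,Ax\rangle+\langle g,A\bar y\rangle}{2}\le\frac1{|P|}\sum_{y\in P}Z_{q(x,y)}\le\frac1t\log\Big(\frac1{|P|}\sum_{q\in Q}e^{tZ_q}\Big).$$

The right side does not depend on $x$, and $\langle g,A\bar y\rangle$ has mean zero. Take the supremum over $x$ and then expectations. By Jensen's inequality and (F3),

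$$\tfrac12w(AS)\le\frac{\log M}{t}+\omega+\frac{tr^2}{2}.$$

Optimizing in $t$ bounds the right side by $\omega+r\sqrt{2\log M}$. Now apply (A.1). ∎

**Proof of Theorem 2.2.** Translate so that $\beta^*=0$.

For the upper bound, let $A=\Sigma^{1/2}$ and $S=\{x\in K:\|Ax\|\le r\}$. This set is compact, convex and contained in $B(0,\sqrt\kappa\,r)$. Lemma 2.5 gives $w_r(AK)=w(AS)\lesssim W(r,\sqrt\kappa\,r)$.

For the lower bound, fix $v\in K$ with $\|v\|\le\sqrt\kappa\,r$. If $\|v\|\le r$, let $A=I$ and let $u$ be any unit vector. Otherwise let

$$u=v/\|v\|,\qquad A=I-(1-r/\|v\|)\,uu^\top.$$

In both cases $\Sigma=A^2$ is a rank-one design in $\mathcal S_\kappa$, and $\|Av\|\le r$. We show that $w_r(AK)\ge w_r(K-v)/4$.

If $K\subset B(0,r)$, then $A=I$ and $w_r(AK)=w(K-v)\ge w_r(K-v)$. Otherwise $AK$ contains a vector of norm exactly $r$. This is $Av$ when $\|v\|>r$, and it exists by convexity when $A=I$. Since $0\in AK$, it follows that $w_r(AK)\ge r/\sqrt{2\pi}$.

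For $h\in(K-v)\cap B(0,r)$, the vector $A(v+h)/2$ lies in $AK\cap B(0,r)$. Also $\langle g,Ah\rangle\ge\langle g,h\rangle-r|\langle g,u\rangle|$. Therefore

$$2w_r(AK)\ge w_r(K-v)-r\sqrt{2/\pi}\ge w_r(K-v)-2w_r(AK).\qquad∎$$

**Proof of Proposition 2.6.** Write $\mathbf X=GA$ with $A=\Sigma^{1/2}$. Put $U=A(K-\beta^*)$, $U_r=U\cap B(0,r)$ and $\widehat h=A(\widehat\beta-\beta^*)$. We may write $G^\top\varepsilon=\|\varepsilon\|g$, with $g$ standard Gaussian and independent of $\varepsilon$.

(a) First order optimality gives $\|G\widehat h\|^2\le\langle\varepsilon,G\widehat h\rangle$. By (F4), with probability at least $.99$ we have $\|Gh\|\ge r\sqrt n/2$ for all $h\in U$ of norm $r$. If $\|\widehat h\|>r$, then $r\widehat h/\|\widehat h\|$ is such a vector. Hence

$$\|\widehat h\|\le\frac{4\|\varepsilon\|}{rn}\sup_{h\in U_r}\langle g,h\rangle.$$

The right side is nonnegative with mean at most $4\sigma\sqrt{d/n}$. Markov's inequality finishes the proof.

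(b) Fix $h_0\in U$ of norm $r$. With probability at least $.99$, $\|Gh_0\|\le10r\sqrt n$. If $c$ is small, (F5) shows that $GU_r\supset B(0,20r\sqrt n)$ with probability at least $.99$. On both events some $h_1\in U_r$ satisfies $Gh_1=-2Gh_0$. Then $(2h_0+h_1)/3$ lies in $U\cap\ker G$ and has norm at least $r/3$.

(c) Let $\mathcal C=A\mathcal T$ and $Z=\sup\{\langle g,h\rangle:h\in\mathcal C,\ \|h\|\le1\}$. By (F3) and (F4), with probability at least $.99$ the quantities

$$\frac{Z}{\sqrt{d_{\mathcal T}}},\qquad\frac{\|\varepsilon\|}{\sigma\sqrt n},\qquad\frac{\|Gh\|}{\sqrt n\,\|h\|}\quad(h\in\mathcal C\setminus\{0\})$$

all lie in $[1/2,2]$. Work on this event, and let $h$ minimize $\|\varepsilon-Gh\|$ over $\mathcal C$. Then $Gh$ is the projection of $\varepsilon$ onto the cone $G\mathcal C$. Consequently

$$\|Gh\|^2=\|\varepsilon\|\langle g,h\rangle,\qquad\|Gh\|=\sup_{y\in G\mathcal C,\ \|y\|\le1}\langle\varepsilon,y\rangle\ge\frac{\|\varepsilon\|Z}{2\sqrt n}.$$

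These relations give $\|\varepsilon\|Z/(4n)\le\|h\|\le4\|\varepsilon\|Z/n$, so $\|h\|\asymp\sigma\sqrt{d_{\mathcal T}/n}$. They also give

$$\frac{\langle g,h\rangle}{\|h\|}\ge\frac{n\|h\|}{4\|\varepsilon\|}\ge\frac{\sqrt{d_{\mathcal T}}}{32}. \tag{A.2}$$

Because $K$ is a polyhedron, $U$ and $\mathcal C$ agree near the origin. For small $\sigma$, all minimizers over $\mathcal C$ therefore lie in $U$. Since $U\subset\mathcal C$, the two problems have the same minimizers. ∎

**Proof of Corollary 2.7.** The assumption $K\not\subset B(\beta^*,r)$ gives $n^*\ge1/(2\pi)$. Part (a) then follows from Theorem 2.2 and Proposition 2.6(a).

For (b), use the design from the proof of Theorem 2.2, with $v$ chosen so that $w_r(K-v)\ge W(r,\sqrt\kappa\,r)/2$. We saw there that $A(K-\beta^*)$ contains a vector of norm $r$, so Proposition 2.6(b) applies. ∎

## B PROOFS FOR SECTION 3

Throughout, $k\in\{1,2\}$.

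### B.1 Upper Bounds on Local Widths

**Lemma B.1** (One Interval)**.** For $N\in\mathbb N$ and real $M\ge1$, there is a nonnegative function $\zeta$ of $g\in\mathbb R^N$, with $\mathbb E\zeta^2\lesssim M$, such that

$$\langle g,h\rangle\le\zeta\|h\|+C(N/M)^{k-1/2}\|\Delta^kh\|_1\qquad\text{for all }h\in\mathbb R^N.$$

*Proof.* Bisect $[N]$ repeatedly, leaving singletons alone. Level $i$ has at most $2^i$ intervals, and those that are not singletons have length at most $2N2^{-i}$.

Let $\Pi_J$ be the orthogonal projection onto polynomials of degree less than $k$ supported on $J$. If $J$ has children $J'$ and $J''$, put $\Gamma_J=\Pi_{J'}+\Pi_{J''}-\Pi_J$. These are mutually orthogonal projections of rank at most two. Comparing $h_J$ with the polynomial through its first $k$ entries gives

$$\|\Gamma_Jh\|\le\|h_J-\Pi_Jh\|\le|J|^{k-1/2}\|\Delta^k(h_J)\|_1.$$

Hence the sum of $\|\Gamma_Jh\|$ over level $i$ is at most $C(N2^{-i})^{k-1/2}\|\Delta^kh\|_1$.

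Let $i_0=\lceil\log_2M\rceil$, and let $\Pi$ be the sum of the $\Pi_J$ at level $i_0$. Put $\tau_i=\sqrt{2(i-i_0)}$ and

$$\zeta^2=\|\Pi g\|^2+\sum_{i\ge i_0}\ \sum_{J\text{ at level }i}(\|\Gamma_Jg\|-\tau_i)_+^2.$$

Since $\mathbb P(\|\Gamma_Jg\|>t)\le e^{-t^2/2}$, each term of the double sum has mean at most $2e^{-(i-i_0)}$. Thus $\mathbb E\zeta^2\lesssim2^{i_0}\lesssim M$.

Finally, $\Pi$ and the $\Gamma_J$ at levels $i\ge i_0$ sum to the identity. By the Cauchy–Schwarz inequality,

$$\langle g,h\rangle\le\zeta\|h\|+\sum_{i\ge i_0}\tau_i\sum_{J\text{ at level }i}\|\Gamma_Jh\|.$$

Inserting the bound for each level and summing proves the claim. ∎

**Lemma B.2** (Neighborhood Widths)**.** Let $m\ge1$.

(a) If $\mathcal T$ satisfies (T1), $v\in\mathcal T$ and $\|v\|\le m^k$, then $w_1^2(\mathcal T-v)\lesssim\Phi(m)$.

(b) If $K$ is $K_{\rm mon}$ (with $k=1$) or $K_{\rm cvx}$ (with $k=2$), then

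$$W^2(r,m^kr)/r^2\lesssim\varphi(m,p)+(V\sqrt p/r)^{1/k}.$$

*Proof.* We first partition a piece, identified with $[N]$. Let $\rho(i)=\min(i,N+1-i)$, and let $H_0$ be the smallest power of two that is at least $8m$. The *border* is $\{\rho<H_0\}$, and it has at most $N\wedge32m$ points.

For $H=H_0,2H_0,\dots$, split $\{H\le\rho<2H\}$ into its parts with $i\le(N+1)/2$ and $i>(N+1)/2$. Call the nonempty parts *cells of scale $H$*. Cells exist only if $N\ge15m$, and their number is at most $C\varphi(m,N)/m$.

For a cell $I$ of scale $H$, let $I^+$ be the set of integers within distance $H/2$ of $I$. Then $I^+\subset[N]$, and $H/2\le\rho<5H/2$ on $I^+$. Each index therefore belongs to at most six of the sets $I^+$.

Next we claim that if $\Delta^ky$ has one sign on the piece, then

$$H^{k-1/2}\|\Delta^k(y_I)\|_1\lesssim\|y_{I^+}\|. \tag{B.1}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $I$, vanishes at distance $H/4$ or more from $I$, and satisfies $|\chi^{(k)}|\lesssim H^{-k}$. Since $H\ge8$, the sum below involves only coordinates in $I^+$. Summation by parts gives

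$$\|\Delta^k(y_I)\|_1\le\Big|\sum_i\chi(i)\Delta^ky(i)\Big|\lesssim H^{-k}\|y_{I^+}\|_1\lesssim H^{1/2-k}\|y_{I^+}\|,$$

which is (B.1).

(a) Let $h=y-v$ with $y\in\mathcal T$ and $\|h\|\le1$. Put $b_I=\|y_{I^+}\|+\|v_{I^+}\|$. Summing over the cells of all pieces, we have $\sum_Ib_I^2\lesssim m^{2k}$.

Let $F$ be the union of the borders. Apply Lemma B.1 on every cell with $M=m$, and apply (B.1) to $y$ and $v$. This gives

$$\langle g,h\rangle\le\Big(\|g_F\|^2+\sum_I\zeta_I^2\Big)^{1/2}+Cm^{1/2-k}\sum_Ib_I. \tag{B.2}$$

There are at most $C\Phi(m)/m$ cells. So the first term has mean at most $C\sqrt{\Phi(m)}$. By Cauchy–Schwarz the second is at most $C\sqrt{\Phi(m)}$, uniformly in $h$.

(b) By scaling take $r=1$. Subtract a constant so that $\max_i|\beta_i^*|\le V$, and treat $[p]$ as a single piece. Let $h=y-v$ with $y,v\in K$, $\|h\|\le1$ and $\|v-\beta^*\|\le m^k$.

Now put $b_I=\|(y-\beta^*)_{I^+}\|+\|(v-\beta^*)_{I^+}\|$. Again $\sum_Ib_I^2\lesssim m^{2k}$, and (B.1) gives

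$$H^{k-1/2}\|\Delta^k(h_I)\|_1\lesssim b_I+V\sqrt H.$$

Use Lemma B.1 with $M_I=m+(V\sqrt H)^{1/k}$. We obtain (B.2) with the additional term

$$C\sum_I(V\sqrt H)^{1/(2k)}\lesssim(V\sqrt p)^{1/(2k)},$$

where the sum is geometric. Likewise $\sum_IM_I\lesssim\varphi(m,p)+(V\sqrt p)^{1/k}$, which controls the first term of (B.2). ∎

### B.2 Large Cubes in the Tangent Cones

**Lemma B.3** (Cubes)**.** Let $m\ge1$, and let the convex cone $\mathcal T$ satisfy (T2). There are $x\ne0$ and orthonormal vectors $\psi_1,\dots,\psi_D$ such that $D\asymp\Phi(m)$, $\|x\|^2\lesssim m^{2k}\Phi(m)$, and

$$x+\sum_{i=1}^Dt_i\psi_i\in\mathcal T\qquad\text{for all }t\in[-1,1]^D.$$

*Proof.* The pieces are disjoint, so we can add constructions made on separate pieces. It therefore suffices to treat $E_k(N)$, with $\varphi(m,N)$ in place of $\Phi(m)$. If $N<8$, take $D=1$ and $x=\psi_1=e_1$.

Otherwise let $M$ be the largest power of two not exceeding $m\wedge(N/8)$. Use the scales $H=8M,16M,\dots$ that are at most $N$, and let $\nu$ be their number. Then $D:=M\nu\asymp\varphi(m,N)$.

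For each $H$, divide $(H/4,H/2]$ into $M$ intervals $(a,a+b]$ of even length $b=H/(4M)$. Let $\eta(s)=(s(1-s))_+^3$. On each interval put the unit vector $\psi$ proportional to $i\mapsto\eta((i-a)/b)$. All these vectors have disjoint supports.

Before normalization, the squared norm of $\psi$ is at least $cb$. Since $\eta$ is twice continuously differentiable,

$$|\Delta^k\psi|\lesssim b^{-k-1/2}\asymp(M/H)^{k+1/2}.$$

Moreover $\Delta^k\psi$ vanishes beyond $H/2$. At each index it is nonzero for at most two vectors of scale $H$.

Now let

$$x_H(i)=C_1M^{k+1/2}H^{-1/2}(1-i/H)_+^k.$$

Then $(-\Delta)^kx_H\ge0$ everywhere, and it equals $k!\,C_1(M/H)^{k+1/2}$ for $i\le H/2$. For a large absolute constant $C_1$, adding to $x_H$ any combination of the scale $H$ vectors with coefficients in $[-1,1]$ leaves it in $E_k(N)$.

Take $x=\sum_Hx_H$. For $H\le H'$ we have $\langle x_H,x_{H'}\rangle\lesssim M^{2k+1}\sqrt{H/H'}$. Therefore $\|x\|^2\lesssim M^{2k+1}\nu\le m^{2k}D$. ∎

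### B.3 Proofs of the Main Statements

**Proof of Theorem 3.1.** (a) Put $m=\kappa^{1/(2k)}$. The upper bound follows from Corollary 2.3 and Lemma B.2(a).

For the lower bound, divide the cube of Lemma B.3 by $C\sqrt{\Phi(m)}$. Its center $v$ then has norm at most $\sqrt\kappa$, and the cube lies in $\mathcal T\cap B(v,1)$. Hence

$$w_1(\mathcal T-v)\gtrsim D/\sqrt{\Phi(m)}\asymp\sqrt{\Phi(m)},$$

and Corollary 2.3 applies.

(b) Write $d=d^*$. The upper bound is trivial if $d=p$. Otherwise write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ has the same eigenvectors as $\Sigma$ and eigenvalues $\lambda_i\wedge\lambda_{d+1}$. Then $\Sigma''\succeq0$ has rank at most $d$.

A Gaussian vector with covariance $\Sigma$ is a sum of independent ones with covariances $\Sigma'$ and $\Sigma''$. Also $\|x\|_\Sigma\le1$ implies $x^\top\Sigma'x\le1$ and $x^\top\Sigma''x\le1$. Therefore

$$w_1(\Sigma^{1/2}\mathcal T)\le w_1(\Sigma'^{1/2}\mathcal T)+\sqrt d\lesssim\Phi\big((\lambda_{d+1}/\lambda_p)^{1/(2k)}\big)^{1/2}+\sqrt d\lesssim\sqrt d.$$

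Here we used part (a), the invariance of $\mathcal T$ under scaling, and the maximality of $d$.

For the lower bound, note that $d\ge\lfloor\Phi(1)\rfloor\ge\Phi(1)/2$. By continuity there is $m\ge1$ with $m^{2k}\le\lambda_d/\lambda_p$ and $d\le\Phi(m)\le2d$. Take the cube of Lemma B.3 for this $m$. If $D=1$, then $d\lesssim1$, and it suffices that every nonzero cone has $w_1\ge1/\sqrt{2\pi}$.

Otherwise choose, in the span of each pair $\psi_{2i-1},\psi_{2i}$, a unit vector $\psi_i'$ orthogonal to $x$. Keep $D'=\lfloor D/2\rfloor\wedge d\asymp d$ of these vectors. We still have $x+\sum_it_i\psi_i'\in\mathcal T$ whenever $|t_i|\le1$.

Let $\Sigma$ have eigenvalue $\lambda_i$ on $\psi_i'$ and $\lambda_p$ on $x$, with the remaining eigenvectors arbitrary. For every choice of signs $t_i=\pm\sqrt{\lambda_d/\lambda_i}$,

$$\Big\|x+\sum_it_i\psi_i'\Big\|_\Sigma^2=\lambda_p\|x\|^2+\lambda_dD'\lesssim\lambda_dd.$$

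Matching the signs to those of $\langle g,\psi_i'\rangle$ gives

$$w_1(\Sigma^{1/2}\mathcal T)\gtrsim\frac{\sqrt{\lambda_d}\,D'}{\sqrt{\lambda_dd}}\asymp\sqrt d.\qquad∎$$

**Proof of Corollary 3.2.** In Proposition 2.6 we have $d\le d_{\mathcal T}$ for every $r$, with equality for small $r$ because $K$ is a polyhedron. Part (a) of that proposition, with $r\downarrow0$, gives the first bound in (3.1). The second follows from $\|\cdot\|\le\sqrt\kappa\,\|\cdot\|_\Sigma$.

Now take the rank-one design of Theorem 3.1(a). Parts (b) and (c) of the proposition give all the converse statements except the one about Euclidean error.

For that statement, let $m=\kappa^{1/(2k)}\le\min_jp_j$, and let $t$ be a large absolute constant. If $m\le t$, the claim follows from $\|\cdot\|\ge\|\cdot\|_\Sigma$. Otherwise put

$$S=\{x\in\mathcal T:\ \|x\|_\Sigma\le1,\ \|x\|\le(m/t)^k\}.$$

Lemma 2.5 and Lemma B.2(a) give

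$$w^2(\Sigma^{1/2}S)\lesssim\Phi(m/t)\le\frac{1+\log t}{t}\,\Phi(m)\lesssim\frac{1+\log t}{t}\,d_{\mathcal T}.$$

For large $t$, Markov's inequality shows that $\sup_{x\in S}\langle g,\Sigma^{1/2}x\rangle<\sqrt{d_{\mathcal T}}/32$ with probability at least $.99$. By (A.2), the vector $(\widehat\beta-\beta^*)/\|\widehat\beta-\beta^*\|_\Sigma$ then lies outside $S$. Thus

$$\|\widehat\beta-\beta^*\|\ge t^{-k}\sqrt\kappa\,\|\widehat\beta-\beta^*\|_\Sigma.\qquad∎$$

**Proof of Corollaries 3.3, 3.4 and 3.6.** Differences of elements of $K_{\rm Lip}$ satisfy $\|\Delta h\|_1\le2L$. Lemma B.1 with $N=p$ and $M=1+L\sqrt p/r$ therefore gives

$$\sup_{v\in K_{\rm Lip}}w_r^2(K_{\rm Lip}-v)/r^2\lesssim1+L\sqrt p/r.$$

For the other two sets use Lemma B.2(b). By Theorem 2.2, in all three cases

$$d\lesssim d_0+(V\sqrt p/r)^{1/k}.$$

Here $(d_0,V)=(1,L)$ in the Lipschitz case, and $d_0=\varphi(\kappa^{1/(2k)},p)$ otherwise. Apply Proposition 2.6(a) with

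$$r=\frac{C'V\sqrt p}{n^k}+\Big(\frac{\sigma^2}{n}\Big)^{k/(2k+1)}(V\sqrt p)^{1/(2k+1)},$$

or with $r\downarrow0$ if $V=0$. For a large constant $C'$, the first summand and the assumption on $n$ ensure $n\ge C(1+d)$. The second summand ensures $\sigma\sqrt{d/n}\lesssim r+\sigma\sqrt{d_0/n}$. ∎

**Proof of Corollary 3.5.** Take $\ell$ consecutive windows of length $N=\lfloor p/\ell\rfloor$, starting at the first coordinate. Let $K'$ be the polytope of vectors that are nondecreasing with values in $[j-1,j]$ on the $j$th window, and equal to $\ell$ after the last window.

On window $j$, a vertex of $K'$ consists of a run at level $j-1$ followed by a run at level $j$, either of which may be empty. Every vertex is thus nondecreasing with at most $\ell$ jumps. Let $\beta^*$ be a vertex that maximizes $\mathcal R$. By convexity, $\mathcal R\le\mathcal R(\beta^*)$ throughout $K'$.

In each window one run has length $N_j\ge N/2$. If it is the upper run, the tangent cone of $K'$ at $\beta^*$ contains $-E_1(N_j)$ on that run. If it is the lower run, the tangent cone contains $E_1(N_j)$ with the coordinates reversed.

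The construction of Lemma B.3 and the lower bound in Theorem 3.1(a) use only these inclusions. They give a rank-one design with

$$d_{\mathcal T}\gtrsim\sum_j\varphi(\kappa^{1/2},N_j)\gtrsim\ell\,\varphi(\kappa^{1/2},p/\ell).$$

Apply Proposition 2.6(b) to $K'$ with $r$ small. With probability at least $.9$, another point of $K'$ has the same measurements as $\beta^*$, and its penalty is no larger. ∎
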